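\documentclass{article}
\usepackage[textwidth=158mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bT}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\BOS}{\mathrm{BOS}}
\newcommand{\END}{\mathrm{END}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tent}{tent}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\softmax}{softmax}

\title{Encoder--Decoder Transformers:\\ Sampling and Polynomial Space}
\author{Claude}
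\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We characterize encoder--decoder transformers that use soft attention and the original sinusoidal positional encodings, and that sample every token from the final softmax. Such a transformer cannot write any symbol reliably, because at every step every token has probability bounded away from zero. First, we show that fixed transformers with rational weights recognize exactly $\PSPACE$ with $2^{\poly(n)}$ sampled tokens, and exactly the recursively enumerable languages with no bound on the tokens. Second, we show that autoregression admits no efficient shortcut in this setting: for one fixed transformer, predicting the $t$th token is $\PSPACE$-complete when $t$ is given in binary. Finally, we show that the exponential scale and the encoder are both necessary. Even the copy language takes $2^{n^{\Omega(1)}}$ tokens, and a sampled decoder-only transformer cannot recognize it at all.
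\end{abstract}

\section{Introduction}

The transformer of Vaswani et al.\ \cite{vaswani} is an encoder--decoder network with soft attention, ReLU activations and sinusoidal positional encodings. Its last step is a softmax, so the object it defines is a random sequence of tokens. Much of the theory of transformers asks how much computation can take place while this sequence is generated. The usual answers treat the sequence as a tape on which the transformer writes without errors \cite{perez,merrill,jiang}.

Ahvonen et al.\ \cite{ahvonen} recently characterized encoder--decoder transformers that use a fixed floating-point format and no positional encodings. With deterministic generation, these recognize exactly the commutative star-free languages. Their outputs are ultimately periodic, and autoregression can be eliminated from them. That work leaves open the effect of sinusoidal encodings, of precision that grows with the input and, for the most part, of probabilistic generation. It also raises the general question of what autoregression contributes to expressivity.

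We answer this question with all three features present: the encodings are sinusoidal, the arithmetic is over the reals, and tokens are sampled at temperature $1$ without truncation. The weights are rational and do not depend on the input. In this model the output is no longer a tape. Every token is unreliable, and at position $t$ an attention head gives each earlier token a weight of only $O(1/t)$. Since every token is eventually generated, we say that the transformer accepts when accepting tokens form a majority of its output so far.

In Section~\ref{sec:lower}, we prove our main technical result. The cost of simulating a Turing machine depends only on the \emph{space} that the machine uses.

\begin{restatable*}{theorem}{simulationthm}\label{thm:simulation}
For every Turing machine $M$ and every $\gamma>0$, there are an encoder--decoder transformer and a polynomial $p$ such that the following holds for every input $x$.
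\begin{enumerate}
\item If $M$ does not accept $x$, then the transformer accepts with probability at most $\gamma$, and each output token is accepting with probability at most $\gamma$.
\item If $M$ accepts $x$ in space $S$, then the transformer accepts within $2^{p(|x|+S)}$ tokens with probability at least $1-\gamma$, and each later token is accepting with probability at least $1-\gamma$.
\end{enumerate}
\end{restatable*}

The difficulty is that the averages computed by attention move by $O(1/t)$ per token. Thus $T$ tokens amount to only $\ln T$ units of time of a Lipschitz differential equation. A simulation that spends a unit of time on each machine step would obtain only polynomial \emph{time} from $2^{\poly(n)}$ tokens. We reach polynomial space by using the phases of the positional encoding as a parallel resource. The transformer divides the phases among polynomially many analog gates, wires these gates together through its own output, and lets them evaluate a quantified Boolean formula in a bounded amount of logarithmic time.

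In Section~\ref{sec:upper}, we prove the matching upper bound and obtain a characterization.

\begin{restatable*}{theorem}{characterizationthm}\label{thm:characterization}
Sampled encoder--decoder transformers recognize exactly $\PSPACE$ with $2^{\poly(n)}$ tokens, and exactly the recursively enumerable languages with no bound on the number of tokens.
\end{restatable*}

For the transformers of \cite{ahvonen}, periodicity makes the $t$th token easy to find without generating its predecessors. Here the opposite holds.

\begin{restatable*}{theorem}{predictionthm}\label{thm:prediction}
There is a fixed encoder--decoder transformer for which the following promise problem is $\PSPACE$-complete: given an input $x$ and a number $t$ in binary, decide whether the $t$th token is accepting with probability at least $2/3$ or at most $1/3$.
\end{restatable*}

The exponential scale is forced by the model, even for very simple languages.

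\begin{restatable*}{theorem}{copythm}\label{thm:copy}
If an encoder--decoder transformer of dimension $d$ recognizes $\{xx \mid x\in\{0,1\}^*\}$ with $T(n)$ tokens, then $T(n)\ge 2^{\Omega(n^{1/(d+1)})}$ for large even $n$.
\end{restatable*}

We also note that without the encoder, membership of long inputs can depend only on their length (Proposition~\ref{prop:decoder}). This reverses the comparison in \cite{ahvonen}, where decoder-only transformers are the stronger model. Section~\ref{sec:conclusion} contains our conclusions and the limitations of the results.

\paragraph{Related work.}
P\'erez et al.\ \cite{perez} proved that encoder--decoder transformers are Turing-complete with hard attention and unbounded positional encodings. Merrill \& Sabharwal \cite{merrill} related the number of tokens to Turing machine time, again with hard attention; in their model $2^{\poly(n)}$ tokens give $\mathsf{EXP}$. For soft attention, Jiang et al.\ \cite{jiang} proved Turing-completeness using scores scaled by the logarithm of the length, a purpose-built relative encoding and greedy decoding. Yin \& Gao \cite{yin} characterized $\mathsf P$ and the recursively enumerable languages by transformers that feed back real vectors instead of tokens. Nowak et al.\ \cite{nowak} simulated probabilistic Turing machines, with the randomness of the tokens serving as that of the machine. None of these constructions has to tolerate a constant error rate on every token. We know of no earlier exact complexity characterization of sampled encoder--decoder transformers.

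Closest to our model is the work of Blumer et al.\ \cite{blumer}. Using stochastic approximation \cite{benaim}, they showed that a sampled decoder tracks a differential equation in logarithmic time and need not converge. We use the same viewpoint, but we need polynomially small errors at all times and exact control of the equation.

Our proofs borrow several ideas. The controller uses stacks in the style of Siegelmann \& Sontag \cite{siegelmann} and the two-phase clocking of Branicky \cite{branicky}. Products of operators are formed as by Ben-Or \& Cleve \cite{benor}. Clearing an integrator by repeating a computation with the opposite sign comes from the work of Ko \cite{ko} and Kawamura \cite{kawamura} on the $\PSPACE$-hardness of Lipschitz differential equations. There the exponentially fine structure is built into the right-hand side. Our right-hand side is a fixed network, so the system must produce this structure itself. It does so by repeated frequency doubling, an idea familiar from deep ReLU networks \cite{telgarsky}. The upper bounds use polynomial approximation of attention \cite{alman} and a communication argument in the spirit of \cite{sanford}.

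\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $\ii=\sqrt{-1}$ and $\bT=\R/2\pi\Z$. Integrals over $\bT^k$ are taken with respect to the uniform probability measure, and $\|\cdot\|$ is the supremum norm. Constants in $O(\cdot)$ never depend on the input or the position.

A function is \textbf{piecewise linear} (PL) if it is built from variables and rational constants by sums, rational multiples and maxima. Examples are $\ReLU(u)=\max(0,u)$, $\ramp(u)=\min(1,\ReLU(u))$ and $\clip(u,b)=\max(-b,\min(u,b))$.

The \textbf{length} of an integer polynomial is the sum of the absolute values of its coefficients. The length of an algebraic number is that of its minimal polynomial. We use two known transcendence measures.

\begin{proposition}[{\cite[Theorems 2 and 6]{nesterenko}}]\label{prop:nw}
\emph{(a)} For every $D$ there is a $C$ such that $|\pi-\beta|\ge L^{-C}$ whenever $L\ge3$ and $\beta$ is a real algebraic number of degree at most $D$ and length at most $L$.

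\emph{(b)} There is a $C$ such that $|P(e^{\ii})|\ge\exp(-CD^2(\log L+D))$ for every non-zero integer polynomial $P$ of degree at most $D$ and length at most $L$.
\end{proposition}

\subsection{Encoder--decoder transformers}

The layers are those of \cite{ahvonen}, evaluated over $\R$. A \textbf{transformer} has an even dimension $d$, a finite input alphabet $\Sigma$ and a finite output vocabulary $\Gamma$. The encoder receives the input $x\in\Sigma^n$ followed by a marker $\END$. The decoder receives $\BOS$ followed by the tokens generated so far. On both sides, a token $a$ at position $t\ge1$ becomes the vector $\mathrm{em}(a)+\mathrm{pe}(t)$. Here $\mathrm{pe}(t)$ is the \textbf{sinusoidal encoding} of \cite{vaswani}, which consists of the pairs
\[
(\sin\xi^jt,\ \cos\xi^jt)\quad\text{for }0\le j<d/2,\qquad\text{where }\xi=10000^{-2/d}.
\]
An \textbf{attention head} maps matrices $X$ and $Y$ to $\softmax\big((YW^Q)(XW^K)^\top/\sqrt{d_k}\big)XW^V$, and an attention sub-layer applies a linear map to the outputs of several heads. An encoder layer consists of self-attention and an MLP with one hidden ReLU layer. A decoder layer consists of masked self-attention, cross-attention to the encoder output, and such an MLP. Every sub-layer has a residual connection. Masking is strict, and a masked head outputs zero at the first position. A final linear map produces \textbf{logits} in $\R^\Gamma$. All weights and embeddings are rational.

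\subsection{Sampling and acceptance}

The $t$th output token is drawn from the softmax of the logits at decoder position $t$ and is placed at position $t+1$. The logits are bounded, so every token is generated after a bounded expected number of steps. We therefore do not let a single token stop the generation or decide acceptance.

Some tokens of $\Gamma$ are designated as \textbf{accepting}. The transformer \textbf{accepts within $T$ tokens} if, for some $t\le T$, more than half of the first $t$ tokens are accepting. It \textbf{accepts} if this holds for some $T$. It \textbf{recognizes} $L$ if it accepts each $x\in L$ with probability at least $2/3$ and each $x\notin L$ with probability at most $1/3$. It does so \textbf{with $T(n)$ tokens} if, in addition, each $x\in L$ is accepted within $T(|x|)$ tokens with probability at least $2/3$.

\subsection{Field systems}

Our intermediate model is a variant of the neural field equation \cite{amari}. Let $k(u)=e^{\cos u}/\int_\bT e^{\cos v}\,dv$. For a given dimension $d$, and hence a given $\xi$, we define three kernels on $\bT^4$:
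\[
k_0(\theta,\theta')=1,\qquad
k_1(\theta,\theta')=\prod_{a=1}^4k(\theta_a-\theta'_a-\xi^a),\qquad
k_2(\theta,\theta')=k(\theta_1-\theta'_3-\xi^3)\,k(\theta_2-\theta'_4-\xi^4).
\]
Let $(K_jF)(\theta)=\int k_j(\theta,\theta')F(\theta')\,d\theta'$.

A \textbf{field system} has finitely many variables $V_i\colon\bT^4\to\R$. Each has a type $j(i)\in\{0,1,2\}$ and a \textbf{rule} $f_i$. A rule is a rational polynomial of degree at most $7$ in bounded PL functions of the numbers $\cos\theta_a$ and $\sin\theta_a$, the values $V(\theta)$ and an input $\varphi\in\R^2$. The variables evolve in time $\tau\ge0$ by
\begin{equation}\label{eq:field}
V_i'=-V_i+K_{j(i)}\big[\theta\mapsto f_i(\theta,V(\theta),\varphi)\big].
\end{equation}
Variables of type $0$ are required to be constant in $\theta$ and are called \textbf{registers}. The others are called \textbf{fields}. One register $V_\acc$ is distinguished. The system also specifies a real \textbf{initial vector} $V^0$, constant in $\theta$. Two systems have the same \textbf{shape} if they differ only in $V^0$ and in the values of the constants in their rules.

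An \textbf{$(\varepsilon,c)$-solution} is a continuous, piecewise $C^1$ curve $V(\tau)$ of continuous functions such that $\|V(0)-V^0\|\le\varepsilon$ and the two sides of \eqref{eq:field} differ by at most $\varepsilon e^{-c\tau}$ in norm.

Fix a bijection $\iota$ from $\Sigma\cup\{\END\}$ to $\{j/(|\Sigma|+1)\mid j\in[|\Sigma|+1]\}$. The \textbf{fingerprint} $\varphi(x)$ of $x\in\Sigma^n$ is the pair
\[
\varphi_1(x)=\frac1{n+1},\qquad
\varphi_2(x)=\frac1{n+1}\sum_{j=1}^{n+1}\iota(x_j)\cos j,\qquad\text{where }x_{n+1}=\END.
\]

\subsection{Integrator circuits}

An \textbf{integrator circuit} with $m$ gates defines functions $z_0,\dots,z_m$ on $[0,1]$. We set $z_0\equiv1$, and for $j\in[m]$ we set $z_j(0)=0$ and
\begin{equation}\label{eq:circuit}
z_j'(s)=\int_\bT o_j(\alpha)\ReLU\Big(\min_{r\in[5]}L_{jr}(\alpha,z(s))\Big)\,d\alpha,
\qquad L_{jr}(\alpha,z)=\sum_{0\le i<j}w_{jri}(\alpha)z_i.
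\end{equation}
Each $o_j$ is one of $1$, $\cos2\alpha$ and $\sin2\alpha$. Each $w_{jri}$ is a linear combination of $1$, $\cos\alpha$ and $\sin\alpha$ with dyadic rational coefficients, written in binary. The \textbf{value} of the circuit is $z_m(1)$.

\section{Simulating space-bounded machines}\label{sec:lower}

We prove Theorem~\ref{thm:simulation} in three steps. Sampled transformers solve field systems, integrator circuits evaluate quantified Boolean formulae, and one fixed field system can build and evaluate integrator circuits of every size.

\subsection{From field systems to transformers}

\begin{lemma}\label{lem:transformer}
For every shape there are $d$ and $c\in(0,1/2]$ with the following property. For every field system of that shape and all $\varepsilon,\gamma>0$, there are a transformer of dimension $d$ and a number $t_0$ such that on every input $x$, with probability at least $1-\gamma$, some $(\varepsilon,c)$-solution $V$ with input $\varphi(x)$ satisfies the following for all $t$. Given the earlier tokens, the probability that token $t$ is accepting is
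\begin{itemize}
\item at most $\gamma$ if $t<t_0$ or $V_\acc(\ln(t/t_0))\le1/4$, and
\item at least $1-\gamma$ if $t\ge t_0$ and $V_\acc(\ln(t/t_0))\ge3/4$.
\end{itemize}
\end{lemma}
\begin{proof}
(Sketch.) Cross-attention supplies $\varphi(x)$, and each variable is the output of a self-attention head. Feedback must pass through the final softmax, which distorts it. We therefore transmit a number $u$ by the \emph{location} of a bump in a logit, viewed as a function of the phase $t/10$. Correlating the sampled bits with $\sin t$ then gives an exact polynomial in $u$. Details are in Appendix~\ref{app:transformer}.
\end{proof}

\subsection{From quantified formulae to integrator circuits}

Truth of closed prenex quantified Boolean formulae with a 3-CNF matrix is $\PSPACE$-complete \cite{stockmeyer}. We call these simply \textbf{quantified formulae}.

\begin{lemma}\label{lem:qbf}
From a quantified formula, we can compute in polynomial time an integrator circuit whose value is within $1/10$ of the truth value $0$ or $1$ of the formula.
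\end{lemma}
\begin{proof}
(Sketch.) Two gates double the frequency of a sinusoid. Linearly many doublings divide $[0,1]$ into time slots for all assignments. Each quantifier is an integrator that adds two truth values and later subtracts them again. Details are in Appendix~\ref{app:qbf}.
\end{proof}

\subsection{From machines to field systems}

\begin{lemma}\label{lem:machine}
For every Turing machine $M$ there is a shape with the following property. For all $d$ and $c\in(0,1/2]$, there are a field system of that shape, an $\varepsilon>0$ and a polynomial $p$ such that, for every $x$, every $(\varepsilon,c)$-solution with input $\varphi(x)$ satisfies:
\begin{itemize}
\item if $M$ does not accept $x$, then $V_\acc(\tau)\le1/4$ for all $\tau$;
\item if $M$ accepts $x$ in space $S$, then $V_\acc(\tau)\ge3/4$ for all $\tau\ge p(|x|+S)$.
\end{itemize}
\end{lemma}
\begin{proof}
(Sketch.) The registers run a digital controller, which reads the fingerprint and computes a circuit with $m$ gates. Each gate is assigned an arc of phases of radius $\delta$, and the wiring is stored in the fields as trigonometric polynomials. Each gate weakens the signal by a factor proportional to $\delta$. The wiring has zeros of order $2m$ on the arcs that it should not reach, so interference between gates is of order $\delta^{2m}$ and does no harm. These zeros must be accurate to many digits, but the fields decay while they are being written. We therefore write the wiring by exact operations whose number does not depend on $\delta$. Details are in Appendix~\ref{app:machine}.
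\end{proof}

We can now combine the three steps.

\simulationthm
\begin{proof}
Take the shape from Lemma~\ref{lem:machine}, then $d$ and $c$ from Lemma~\ref{lem:transformer}, and then the system, $\varepsilon$ and $p$ from Lemma~\ref{lem:machine}. Apply Lemma~\ref{lem:transformer} with a small $\gamma'$ in place of $\gamma$. We may realize the sampling with independent uniform variables $u_t\in[0,1]$, so that token $t$ is accepting iff $u_t$ is below its conditional probability of being accepting. We discard the exceptional event of Lemma~\ref{lem:transformer}, which has probability at most $\gamma'$.

If $M$ does not accept $x$, then token $t$ is accepting only if $u_t<\gamma'$. The probability that, for some $t$, this happens at more than half of the first $t$ steps is at most $\sum_{t\ge1}(2\sqrt{\gamma'})^t$.

If $M$ accepts $x$ in space $S$, let $t_1=\lceil t_0e^{p(|x|+S)}\rceil$. Every token $t\ge t_1$ with $u_t<1-\gamma'$ is accepting. By Markov's inequality, with probability at least $1-3\gamma'$, fewer than $t_1$ of the steps in $(t_1,4t_1]$ have $u_t\ge1-\gamma'$. The transformer then accepts within $4t_1$ tokens. Taking $\gamma'$ small and enlarging $p$ gives all the claims.
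\end{proof}

\section{Characterizing sampled transformers}\label{sec:upper}

The limitations of the model all come from the following standard properties of soft attention. The \textbf{moments} of a list of vectors in $\R^d$ are the averages, over the list, of the monomials in the $d$ coordinates.

\begin{lemma}\label{lem:regular}
For a fixed transformer, all hidden vectors lie in a fixed cube. On any fixed cube, every head satisfies the following, uniformly in the number of attended positions.
\begin{enumerate}
\item[(a)] If the querying vector moves by $\Delta$ and the attended vectors move by $\Delta'$ on average, then the output moves by $O(\Delta+\Delta')$.
\item[(b)] For $0<\eta\le1/2$, the output can be computed to within $O(\eta)$ from the querying vector and from $\eta$-approximations of the moments of degree $O(\log(1/\eta))$ of the attended vectors.
\end{enumerate}
\end{lemma}
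\begin{proof}
A head outputs zero or a convex combination of its values, so boundedness follows by induction over the sub-layers. The output is the average of $e^{q\cdot v}vW^V$ divided by the average of $e^{q\cdot v}$, where $v$ ranges over the attended vectors and $q$ is linear in the querying vector. Both functions are Lipschitz on the cube, and the denominator is bounded away from zero. This gives (a). For (b), the Taylor polynomial of $e^{q\cdot v}$ of degree $O(\log(1/\eta))$ has error at most $\eta$ on the cube. As a polynomial in $v$, its coefficients have absolute sum at most $e^{d\|q\|}=O(1)$.
\end{proof}

We also use the following coupling bound. If two generation procedures have logits within $\eta$ of each other after every common history, then the laws of their first $T$ tokens have total variation distance $O(\eta T)$.

\subsection{Language recognition}

\characterizationthm
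\begin{proof}
Theorem~\ref{thm:simulation} shows that all the stated languages are recognized.

Conversely, we simulate $T$ tokens by a probabilistic machine. Let $\eta=1/(CT)$ for a large constant $C$, and compute every sub-layer to within $O(\eta)$, rounding to $O(\log(1/\eta))$ bits. The machine stores the encoder output, the position, the last token and the number of accepting tokens. For each decoder layer it also stores the sums, over past positions, of the monomials of degree $O(\log(1/\eta))$ in the rounded input vectors of that layer. As $d$ is fixed, all this takes space $\poly(n+\log T)$. By Lemma~\ref{lem:regular}(b), it suffices for evaluating the next position. By Lemma~\ref{lem:regular}(a) and induction over the sub-layers, the logits are correct to within $O(\eta)$ after every history. For large $C$, the simulated law is thus within $1/10$ of the true one.

The machine always halts. For a halting probabilistic machine using space $S\ge\log n$, whether it accepts with probability greater than $1/2$ is decidable in deterministic space $O(S^2)$ \cite{borodin}. With $T=2^{\poly(n)}$, the language is therefore in $\PSPACE$.

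Finally, the probability of accepting within $T$ tokens is a computable real, uniformly in $x$ and $T$. An input belongs to the recognized language iff this probability exceeds $1/2$ for some $T$, which is a recursively enumerable condition.
\end{proof}

The same proof shows that $2^{\poly(S(n))}$ tokens correspond exactly to space $\poly(S(n))$, for every space-constructible $S(n)\ge n$. Exact reals are not essential: by the coupling bound, logits that are correct to $O(\log T)$ bits suffice for $T$ tokens.

\subsection{Token generation}

\predictionthm
\begin{proof}
The preceding simulation with $T=t$ gives membership in $\PSPACE$. For hardness, apply Theorem~\ref{thm:simulation} with $\gamma=1/3$ to a machine that decides quantified formulae in polynomial space $S(n)$, and map $x$ to $(x,2^{p(|x|+S(|x|))}+1)$.
\end{proof}

Thus, unless $\PSPACE=\mathsf{BPP}$, the $t$th token of this transformer cannot be sampled to within total variation distance $1/10$ in time $\poly(|x|+\log t)$.

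We next show that the decoder learns about its input only slowly.

\copythm
\begin{proof}
Let $n=2m$, $T=T(n)$ and $\eta=1/(CT)$. For $x\in\{0,1\}^m$, run the encoder on $xx$. At the input of each layer and at the output, record the moments from Lemma~\ref{lem:regular}(b), rounded to multiples of $\eta$. Do this separately for the first $m$ positions and the last $m+1$ positions. The record has $O(\log^{d+1}(1/\eta))$ bits.

Suppose that $x\ne x'$ have the same record. We claim that in the run on $xx'$, each hidden vector in the first part is within $O(\eta)$ of its counterpart for $xx$, and each in the second part is within $O(\eta)$ of its counterpart for $x'x'$. This follows by induction over the layers. By Lemma~\ref{lem:regular}(a), we may replace the inputs of a layer by these counterparts. The resulting list has moments within $\eta$ of those for $xx$ and of those for $x'x'$, so Lemma~\ref{lem:regular}(b) applies.

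For the same reason, each cross-attention head answers every query to within $O(\eta)$ in the same way on $xx'$ and on $xx$. So the logits differ by $O(\eta)$ after every common history. For large $C$, the word $xx'$ is accepted with probability greater than $1/3$, a contradiction. Hence all $2^m$ records are distinct, and $m=O(\log^{d+1}(CT))$.
\end{proof}

\subsection{Removing the encoder}

A \textbf{decoder-only} transformer has no cross-attention and receives $x$ in the decoder, before $\BOS$. The following statement is included for contrast. It is obtained by summing, over all steps, a one-step sensitivity bound of the kind given by Hahn \cite{hahn} and Pasten et al.\ \cite{pasten}.

\begin{proposition}\label{prop:decoder}
If a sampled decoder-only transformer recognizes $L$, then for all large $n$ either $\Sigma^n\subseteq L$ or $\Sigma^n\cap L=\emptyset$.
\end{proposition}
\begin{proof}
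Let $x,x'\in\Sigma^n$ differ only at position $i$, and extend both by the same history. The hidden vectors at position $i$ differ by $O(1)$. Those at any other position $j$ differ by $O(j^{-3/4})$. This follows by induction over the sub-layers from Lemma~\ref{lem:regular}(a) and the bound $(1+\sum_{l<j}l^{-3/4})/j=O(j^{-3/4})$. The two next-token distributions at a position $j>n$ thus have relative entropy $O(j^{-3/2})$. By the chain rule and Pinsker's inequality, the laws of any number of output tokens have total variation distance $O(n^{-1/2})$. For large $n$, changing one letter therefore preserves membership in $L$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined the power of autoregression in sampled encoder--decoder transformers with sinusoidal encodings. From the exponential scale upward, $T$ tokens are worth exactly $\poly(\log T)$ space. In particular, the periodicity found in \cite{ahvonen} gives way to outputs that are $\PSPACE$-hard to predict. Cross-attention is essential, since it keeps the input available while self-attention is diluted by random tokens.

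\paragraph{Limitations.}
The vocabulary, the constants and the degree of the polynomial in Theorem~\ref{thm:simulation} are very large, and the construction relies on exact relations between the weights. We make no claim about training. Like the main architecture of \cite{ahvonen}, ours has no layer normalization. The upper bounds still hold when it is added with a positive stabilizing constant, since it is then Lipschitz, but we have not adapted the construction to it. We have also not characterized polynomial token budgets, other activation functions or rotary encodings.

\appendix

\section{Proofs for Lemma~\ref{lem:transformer}}\label{app:transformer}

We take $d\ge40$ to be a multiple of $8$, so that $\xi=10^{-8/d}$. Then $\mathrm{pe}(t)$ contains the sine and cosine of $t$, of $t/10$, and of each coordinate of
\[
\theta(t)=(\xi t,\xi^2t,\xi^3t,\xi^4t)\in\bT^4.
\]
We begin with two auxiliary lemmas.

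\begin{lemma}\label{lem:equi}
There is a $c_0\in(0,1]$, depending only on $d$, with the following property. If $F\colon\bT^5\to\R$ is $1$-Lipschitz and bounded by $1$, then the average of $F(\theta(t),t/10)$ over any $N$ consecutive integers $t$ is $\int F+O(N^{-c_0})$, uniformly in $F$ and in the integers.
\end{lemma}
\begin{proof}
By Eisenstein's criterion, $\xi$ has degree $d/8\ge5$. Let $Q\ge2$ and $\nu\in\Z^5$ with $0<\|\nu\|\le Q$. Then $\beta=\nu\cdot(\xi,\xi^2,\xi^3,\xi^4,1/10)$ is a non-zero algebraic number of bounded degree and length $Q^{O(1)}$, so $|\beta|\ge Q^{-O(1)}$. Applying Proposition~\ref{prop:nw}(a) to $\beta/(2l)$ for non-zero integers $l=O(Q)$, we see that $\beta$ has distance at least $Q^{-O(1)}$ from $2\pi\Z$. The average of $e^{\ii\beta t}$ over $N$ consecutive integers thus has absolute value at most $Q^{O(1)}/N$.

The Fej\'er mean of $F$ of degree $Q$ has the same integral as $F$, is within $O(\log Q/Q)$ of $F$, and has $O(Q^5)$ coefficients of absolute value at most $1$. The total error is $O(\log Q/Q)+Q^{O(1)}/N$. Take $Q$ to be a small power of $N$.
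\end{proof}

Let $\tent(u)=\ReLU(1-4|u|)$, and define
\[
h(u,\vartheta)=\clip\big(2\sin\vartheta,\ \tent(\cos\vartheta-u)\big),\qquad
\Pi(u)=\int_\bT\tanh(h(u,\vartheta))\sin(10\vartheta+1)\,d\vartheta.
\]

\begin{lemma}\label{lem:poly}
On $[-1/2,1/2]$, the function $\Pi$ is a polynomial of degree exactly $9$. If $\kappa_0$ is its leading coefficient and $|u_1|,\dots,|u_9|\le1/18$, then
\[
\sum_{s\in\{\pm1\}^9}s_1\cdots s_9\,\Pi(s_1u_1+\dots+s_9u_9)=2^9\,9!\,\kappa_0\,u_1\cdots u_9.
\]
\end{lemma}
\begin{proof}
Where the tent is non-zero, we have $|\cos\vartheta|\le3/4$ and so $|2\sin\vartheta|>1$. Hence $h=\operatorname{sgn}(\sin\vartheta)\tent(\cos\vartheta-u)$, which is odd in $\vartheta$. Write $\sin10\vartheta=U_9(\cos\vartheta)\sin\vartheta$, where $U_9$ is the Chebyshev polynomial of the second kind, of degree $9$. Substituting $v=\cos\vartheta-u$ gives
\[
\Pi(u)=\frac{\cos1}{\pi}\int_{-1/4}^{1/4}\tanh(\tent(v))\,U_9(u+v)\,dv.
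\]
The weight has positive integral, so the degree is exactly $9$. The signed sum retains only the monomials that are odd in each of $u_1,\dots,u_9$. The only such monomial of degree at most $9$ is $u_1\cdots u_9$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transformer}]
Let $\varepsilon'>0$ be small compared with $\varepsilon$.

\paragraph{Preparing the rules.}
With rational weights, Lemma~\ref{lem:poly} produces the rules only up to a common factor $\kappa$. We add two registers $X$ and $Y$ that will correct this factor. They have initial value $1$ and the rules $X^2(5-4Y)$ and $X(3-2Y)$. All original rules are multiplied by $X$. Wherever $X$ and $Y$ occur in a rule, they are clipped to $[-2,2]$.

For $t\ge t_0$, let $f_i^{t}$ be the rule so obtained. For $t<t_0$, let $f_i^t$ be a rational constant within $\varepsilon'$ of $V_i^0$. If the flag $[t\ge t_0]$ is treated as one more argument, then $f_i^t$ is a rational polynomial of degree at most $9$ in bounded PL functions. We pad each monomial to nine factors, rescale the factors and apply Lemma~\ref{lem:poly}. This gives PL functions $u_b$ with values in $[-1/2,1/2]$, and rationals $q_{ib}$, such that
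\begin{equation}\label{eq:decomposition}
\sum_bq_{ib}\,\Pi(u_b)=\kappa f_i^t.
\end{equation}
Here $\kappa$ can be any rational multiple of $\kappa_0$, and we choose $|\kappa-1|\le\varepsilon'$. The number of indices $b$ depends only on the shape.

\paragraph{The transformer.}
An output token is a tuple of signs: one sign $y_b$ for each $b$, and one sign $y_\acc$. It is accepting if $y_\acc=1$.

Each token is embedded as $4$ times a unit vector of its own, in a coordinate that holds none of the twelve sinusoids listed at the start of this appendix. The indicator of the token is then $\ramp(v-2)$, where $v$ is the value of that coordinate. The first layer on each side has zero attention weights. Its MLP extracts the indicators, keeps the twelve sinusoids and cancels the rest of the residual stream. Further layers with zero attention weights can compute any PL function into unused coordinates. In particular, they can multiply a sinusoid by an indicator, using $\clip$.

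At position $j$, the encoder computes the indicator of $\END$ and the number $\iota(x_j)\cos j$. Cross-attention with zero scores then delivers $\varphi(x)$ to every decoder position.

Let $y^s$ be the token sampled at position $s$. At position $s+1$, where this token is placed, the decoder computes
\[
v_i^s=\sum_bq_{ib}\,y_b^s\sin(s+1),
\]
and at $\BOS$ it computes $v^0_i=0$. One masked head for each variable then computes, at position $t\ge2$,
\[
\hat V_i^t=\sum_{s=0}^{t-2}k_{j(i)}(\theta(t),\theta(s))\,v_i^s\Big/\sum_{s=0}^{t-2}k_{j(i)}(\theta(t),\theta(s)).
\]
Indeed, the required scores are sums of terms $\cos(\theta_a(t)-\theta_{a'}(s+1))$, and these are inner products of pairs from the positional encodings. We take $d_k$ to be a square, so that the weights are rational. One more uniform head averages the indicator of $\BOS$, which gives $1/(t-1)$ for $t\ge2$. The flag $[t\ge t_0]$ is a PL function of this average and of the indicator of $\BOS$ itself.

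Let $u_b^t$ be $u_b$ evaluated at $\theta(t)$, $\hat V^t$, $\varphi(x)$ and the flag. The logit of a token $y$ at position $t$ is
\[
\sum_by_b\,h(u_b^t,t/10)+y_\acc\,B\Big(2\min\big([t\ge t_0],\ramp(3\hat V^t_\acc-1)\big)-1\Big),
\]
where $B$ is a rational with $e^{-2B}\le\gamma$. Given the past, the signs are independent, and $y_b^t$ has mean $\tanh h(u_b^t,t/10)$.

The number of coordinates used depends only on the shape, so we can fix $d$ from the shape. Set $c=\min(1/3,c_0/2)$. The implied constants below do not depend on $t_0$.

\paragraph{Removing the noise.}
Define functions on $\bT^4$ by
\[
Z_i^t=\frac1t\sum_{1\le s<t}k_{j(i)}(\cdot,\theta(s))\,v_i^s,\qquad
\bar V_i^t=\frac\kappa t\sum_{1\le s<t}K_{j(i)}\big[\theta\mapsto f_i^s(\theta,Z^s(\theta),\varphi)\big].
\]
The functions $Z^t$ are uniformly bounded and uniformly Lipschitz, and $\|Z^{t+1}-Z^t\|=O(1/t)$. Each kernel has integral $1$ in its second argument. Lemma~\ref{lem:equi}, applied to the denominator of $\hat V^t$, therefore gives
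\begin{equation}\label{eq:head}
\hat V^t=Z^t(\theta(t))+O(t^{-c_0}).
\end{equation}
We claim that if $t_0$ is large, then with probability at least $1-\gamma$,
\begin{equation}\label{eq:noise}
\|Z^t-\bar V^t\|=O(t^{-c})\qquad\text{for all }t\ge t_0.
\end{equation}

First replace each $v_i^s$ in $Z_i^t(\theta)$ by its conditional mean. By Azuma's inequality, this changes the value by more than $t^{-1/3}$ with probability at most $2e^{-\Omega(t^{1/3})}$. We take a union bound over $i$, over a grid of $t^4$ points $\theta$ and over all $t\ge t_0$. By Lipschitz continuity in $\theta$, with probability at least $1-\gamma$ the change is $O(t^{-1/3})$ for all $\theta$ and all $t\ge t_0$.

The rest of the argument is deterministic. Divide the indices $s$ into blocks $[l^2,(l+1)^2)$. The last incomplete block and the block containing $t_0$ contribute $O(t^{-1/2})$. In each other block, we replace $\hat V^s$ by $Z^{l^2}(\theta(s))$. By \eqref{eq:head}, this changes each summand by $O(s^{-c_0}+s^{-1/2})$. The summand is now a function of $(\theta(s),s/10)$ that is fixed throughout the block, and it is bounded and Lipschitz with uniform constants. By Lemma~\ref{lem:equi}, its block average is its integral over $\bT^5$, up to $O(l^{-c_0})$. Integrating over the last coordinate first and using \eqref{eq:decomposition}, we find that this integral is
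\[
\kappa\,K_{j(i)}\big[\theta'\mapsto f_i^s(\theta',Z^{l^2}(\theta'),\varphi)\big](\theta).
\]
Replacing $Z^{l^2}$ by $Z^s$ costs $O(s^{-1/2})$. Averaging all the errors over $s<t$ proves \eqref{eq:noise}.

\paragraph{The solution.}
Put $V(\ln(t/t_0))=\bar V^t$ for $t\ge t_0$, and interpolate linearly. Then $V(0)$ is within $O(\varepsilon'+1/t_0)$ of the initial vector. By \eqref{eq:noise},
\[
(t+1)(\bar V_i^{t+1}-\bar V_i^t)=-\bar V_i^t+\kappa K_{j(i)}\big[\theta\mapsto f_i^t(\theta,\bar V^t(\theta),\varphi)\big]+O(t^{-c}).
\]
We have $(t+1)\ln(1+1/t)=1+O(1/t)$ and $t^{-c}=t_0^{-c}e^{-c\tau}$. So, for large $t_0$, the curve $V$ satisfies the modified equations, with every rule multiplied by $\kappa$, up to an error $\varepsilon'e^{-c\tau}$.

Let $\tilde X=\kappa X$. Up to errors of this order,
\[
\tilde X'=-\tilde X+\tilde X^2(5-4Y),\qquad Y'=-Y+\tilde X(3-2Y).
\]
The point $(1,1)$ is an equilibrium. Its Jacobian $\left(\begin{smallmatrix}1&-4\\1&-3\end{smallmatrix}\right)$ has the double eigenvalue $-1$. Since $c\le1/2$ and the curve starts within $O(\varepsilon')$ of this point, we get $\kappa X=1+O(\varepsilon'e^{-c\tau})$. The original rules are bounded and have been multiplied by exactly $\kappa X$. For small $\varepsilon'$, the original variables thus form an $(\varepsilon,c)$-solution.

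Finally, \eqref{eq:head} and \eqref{eq:noise} give $|\hat V^t_\acc-\bar V^t_\acc|<1/12$ for $t\ge t_0$. The coefficient of $y_\acc$ in the logit is therefore $-B$ in the first case of the lemma and $B$ in the second.
\end{proof}

\section{Proofs for Lemma~\ref{lem:qbf}}\label{app:qbf}

Because an integrator circuit is acyclic, errors grow only exponentially in its size.

\begin{lemma}\label{lem:stability}
Let $H\ge2$ be an upper bound on $\sum_i\|w_{jri}\|$ for all $j$ and $r$. Then $|z_j|\le H^j$ on $[0,1]$. Suppose that $\tilde z$ has the same initial values, that $\tilde z_0\equiv1$, and that $\tilde z$ satisfies \eqref{eq:circuit} up to an additive error $\beta$ on $[0,s_0]\subseteq[0,1]$. Then $|\tilde z_j-z_j|\le\beta H^j$ on $[0,s_0]$.
\end{lemma}
\begin{proof}
Both claims follow by induction on $j$. For the second, the maximal errors satisfy $e_0=0$ and $e_j\le\beta+H\max_{i<j}e_i$, so $e_j\le\beta(1+H+\dots+H^{j-1})$.
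\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:qbf}]
Let the formula be $Q_nv_n\cdots Q_1v_1\,\psi$. A \textbf{signal} is a linear combination of the functions $z_i$ with constant coefficients. For now, we allow real weights and assume that $\cos2\pi s$ and $\sin2\pi s$ are available as signals.

\paragraph{Doubling frequencies.}
For every $\Omega$,
\[
\int_\bT e^{2\ii\alpha}\ReLU(\cos\alpha\cos\Omega s+\sin\alpha\sin\Omega s)\,d\alpha=\frac{e^{2\ii\Omega s}}{3\pi}.
\]
Given the signals $\cos\Omega s$ and $\sin\Omega s$, two gates thus produce $\sin(2\Omega s)/(6\pi\Omega)$ and $(1-\cos2\Omega s)/(6\pi\Omega)$. With $O(n)$ gates we obtain the sine and cosine of $2\pi2^js$ for all $0\le j\le2n+2$.

\paragraph{Blocks.}
For $-1\le\ell\le n$, divide $[0,1]$ into \textbf{$\ell$-blocks} of length $h_\ell=4^{\ell-n}$. For $\ell\ge0$, an $\ell$-block consists of four $(\ell-1)$-blocks, its quarters. For $\ell\ge1$, we let $v_\ell$ be true on the first and third quarters and false on the others. Thus an $\ell$-block fixes the values of $v_{\ell+1},\dots,v_n$. The \textbf{core} of an $\ell$-block consists of the points within $h_\ell/12$ of its centre. We use the signals
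\[
p_\ell=-\cos(2\pi s/h_\ell)-\tfrac9{10},\qquad q_\ell=\sin(2\pi s/h_\ell),\qquad y_\ell=4^{n+1}\sin(4\pi s/h_\ell).
\]
They have the following properties.
\begin{itemize}
\item We have $p_\ell\le1/10$, and $p_\ell$ is positive only inside the cores of $\ell$-blocks. Let $\mu_\ell>0$ be the integral of $\ReLU(p_\ell)$ over one $\ell$-block. It is a constant multiple of $h_\ell$.
\item The cores of the quarters of an $\ell$-block have distance at least $5h_\ell/48$ from its centre and its endpoints. So $q_\ell>1/10$ on the first two of these cores, $q_\ell<-1/10$ on the last two, and the core of the $\ell$-block lies between the second and the third.
\item On the core of a $(-1)$-block, $y_\ell\ge1$ if $v_\ell$ is true and $y_\ell\le-1$ otherwise. This is because such a core has distance at least $5h_{-1}/12$ from the zeros of $y_\ell$.
\end{itemize}

\paragraph{Quantifiers.}
For a list $\vec u$ of at most three signals, two gates give the signal
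\[
I_\ell[\vec u\,](s)=\frac1{\mu_{\ell-1}}\int_0^s\Big(\ReLU\min(p_{\ell-1},q_\ell,\vec u\,)-\ReLU\min(p_{\ell-1},-q_\ell,\vec u\,)\Big).
\]
Say that $\vec u$ has value $1$ on a block if $\min\vec u\ge1$ throughout its core, and value $0$ if $\min\vec u\le0$ throughout its core. Suppose that on the quarters of every $\ell$-block, the values of $\vec u$ have the form $(a,b,a,b)$. The four quarters then change $I_\ell[\vec u\,]$ by $a$, $b$, $-a$ and $-b$. Hence $I_\ell[\vec u\,]$ vanishes at the endpoints of each $\ell$-block and equals $a+b$ on its core.

For a clause $C$, let $\vec u_C$ contain $-y_\ell$ for each literal $v_\ell$ and $y_\ell$ for each literal $\neg v_\ell$. On a $(-1)$-block, it has value $1$ if $C$ is violated and value $0$ otherwise. Define
\[
T_0=1-\sum_CI_0[\vec u_C],\qquad
T_\ell=\begin{cases}I_\ell[T_{\ell-1}]&\text{if }Q_\ell=\exists,\\ I_\ell[T_{\ell-1}]-1&\text{if }Q_\ell=\forall.\end{cases}
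\]
By induction, the value of $T_\ell$ on an $\ell$-block is the truth value of $Q_\ell v_\ell\cdots Q_1v_1\,\psi$ under the assignment fixed by that block. The last gate integrates $\ReLU\min(p_n/\mu_n,T_n/\mu_n)$. At $s=1$, it holds the truth value of the formula.

\paragraph{Rounding.}
There are polynomially many gates, and the weights are efficiently computable reals of absolute value at most $2^{\poly}$. We round them to dyadic numbers with error at most $2^{-N}$. We also replace $\cos2\pi s$ and $\sin2\pi s$ by dyadic polynomials that are within $2^{-N}$ of them on $[0,1]$. These polynomials are signals, since a chain of gates produces the functions $s^j/j!$. Each equation of the original gates changes by at most $2^{\poly-N}$, where the polynomial does not depend on $N$. The induction of Lemma~\ref{lem:stability}, applied to these gates, shows that a polynomially large $N$ changes the value by at most $1/10$.
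\end{proof}

\section{Proofs for Lemma~\ref{lem:machine}}\label{app:machine}

\subsection{The controller}\label{app:controller}

We store a complex variable as two real ones. Every variable is clipped to $[-10,10]$ where it occurs in a rule, and this clipping will never be active. A register $R$ with the rule $R+f$ obeys $R'=\int f$, so registers need not decay.

Besides a clock and a finite control, the system has the following variables:
\begin{itemize}
\item a constant number of \textbf{stack registers};
\item the \textbf{data registers}, namely one real test register and seven complex \textbf{parameters};
\item complex \textbf{program fields} $U$, $A_1,\dots,A_6$ and $B_0,\dots,B_5$ of type $1$;
\item real \textbf{work fields} $W_1,\dots,W_6$ of type $2$.
\end{itemize}
An \textbf{instruction} is a differential equation driven by a pulse $g(\tau)\ge0$ of integral $1$. All other registers stay constant, and all other fields obey $V'=-V$. The instructions are as follows.
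\begin{description}
\item[Contract, expand:] $R'=\mp gR$. This multiplies $R$ by $e^{\mp1}$.
\item[Add:] $R'=gv$, where $v$ is an integer in $[-3,3]$, $\varphi_1$, $\varphi_2$ or $\int W_6$.
\item[Amplify:] $R'=g(R-R^3)$. This preserves the sign. If $e^{-N}\le|R|\le2$, then $1/2\le|R|\le2$ after $2N$ or more amplifications.
\item[Seed:] $U'=-U+g$.
\item[Shear:] $V'=-V\pm gK_1(\mu V^*)$, where $V$ and $V^*$ are distinct program fields. The \textbf{multiplier} $\mu$ is $1$, $\ii$, $1/2$, $e^{\pm\ii\theta_a}$, a parameter or the conjugate of a parameter.
\item[Run:] $W_r'=-W_r+gK_2(F\operatorname{Re}A_r)$ for all $r\in[6]$, where
\[
F=\ReLU\min(\operatorname{Re}B_0,\ \operatorname{Re}B_1+W_1,\ \dots,\ \operatorname{Re}B_5+W_5).
\]
\end{description}
A \textbf{controller} is a finite automaton in which each state carries at most one instruction. The successor of a state is either fixed or chosen by the sign of a register. We will test only registers whose error-free value has absolute value at least $1/2$.

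\paragraph{Clock and control.}
Choose a rational $\omega$ with $0<\omega\le\pi c$. The clock is a complex register with $C(0)=1$ and $C'=\ii\omega C+(1-|C|^2)C$. In polar coordinates, the radius obeys $r'=r(1-r^2)$ and the angle has derivative $\omega$, both up to $O(\varepsilon e^{-c\tau})$. Hence every $(\varepsilon,c)$-solution with small $\varepsilon$ has
\[
C(\tau)=e^{\ii(\omega\tau+\vartheta_0)}+O(\varepsilon e^{-c\tau})\qquad\text{for some }\vartheta_0=O(\varepsilon).
\]
In the other equations we may replace $C$ by the first term and count the difference as part of the error. A \textbf{step} is one period $2\pi/\omega$ of this term. The functions $g_\pm=\frac\omega2\ReLU(\pm\operatorname{Im}C)$ are pulses of integral $1$, supported on the first and second half of each step. As $2\pi c/\omega\ge2$, the total error injected during step $j$ is $O(\varepsilon e^{-2j})$. This bound also absorbs the effect of $\vartheta_0$ on the first step.

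The state is stored in two vectors of registers $P$ and $Q$, both initially the unit vector of the initial state. Let $\bit(u)=\ramp(3u-1)$, applied coordinatewise, and set
\[
P'=10g_+\cdot(\mathrm{next}-P),\qquad Q'=10g_-\cdot(\bit(P)-Q).
\]
Here $\mathrm{next}$ is the unit vector of the successor state. It is a PL function of $\bit(Q)$ and of the numbers $\ramp(\pm4R)$ for the registers $R$. The instruction of state $q$ is driven by $g=g_-\bit(P_q)$. Each rule is the sum of the contributions of all states and has degree at most $5$.

For small $\varepsilon$, induction over the half-steps shows the following, as long as each tested register is within $1/4$ of its error-free value. During the first half of a step, $\mathrm{next}$ is exactly the correct unit vector, and $P$ ends within $1/10$ of it. During the second half, $\bit(P)$ is exactly this vector, the correct instruction is executed, and $Q$ ends within $1/10$ of the vector. We let $V_\acc$ be the coordinate of $Q$ that belongs to an absorbing accepting state. It is $O(\varepsilon)$ until that state is entered, and at least $3/4$ from the end of that step onward.

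\paragraph{Stacks.}
A stack register holds digits from $\{1,3\}$. To push a digit, we add it and contract twice, which keeps the value in $[0,1/2]$. To pop, we expand twice and subtract $2$. The value is then in $[-1,-1/2]$ or in $[1,3/2]$. We test its sign and add $1$ or $-1$ accordingly. Bottom markers ensure that we never pop an empty stack.

At every moment, the expansions of a stack register so far exceed its contractions by at most a constant, which depends on its initial content. An error injected at step $j$ is therefore never magnified by more than $O(e^j)$. The total error is $\sum_jO(\varepsilon e^{-j})<1/4$ for small $\varepsilon$. Thus the controller can run any Turing machine, with linear overhead and for unlimited time.

\paragraph{Experiments.}
An \textbf{experiment} consists of real starting values in $[-1,1]$ for the data registers and a list of $J\ge1$ instructions on the data registers and fields. Its \textbf{exact run} starts from these values with all fields zero. It executes the list without errors, using a fixed constant number of steps per instruction. We require that all variables stay in $[-9,9]$ and that the test register ends with absolute value at least $1/2$. The \textbf{outcome} is the final sign of the test register.

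The controller finds the outcome as follows. It takes $N=C_1J$ for a large constant $C_1$ and writes the list on a stack in fixed-length codes. It then proceeds in three stages.
\begin{enumerate}
\item It contracts all data registers in each of $N$ rounds, while the fields decay. After this, all data registers and fields are $O(e^{-N})$, and so is the sum of all errors injected later.
\item It approximates each starting value to within $e^{-N}$ by a sum $\sum_{j=1}^Na_je^{-j}$ with integers $|a_j|\le3$. It loads this sum by Horner's rule, using additions and contractions. These operations do not magnify errors.
\item It pops and executes the list, padded with idle steps to the fixed rate, and tests the sign.
\end{enumerate}
The rules are Lipschitz, so by Gr\"onwall's inequality the third stage deviates from the exact run by at most $e^{O(J)-N}<1/4$. The outcome is therefore correct. The time taken is polynomial in $J$ and in the time needed to compute the starting values to $O(J)$ digits.

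The controller needs to know $d$, $\omega$ and $C_1$. We supply them as the initial content of a stack, so that the shape does not depend on them. The constant $C_1$ does not depend on this content, and $\varepsilon$ is chosen last.

\subsection{Writing trigonometric polynomials}

Four of the parameters are set to $e^{\ii\xi^a}$ for $a\in[4]$. We call the other three $\zeta$, $\chi$ and $\rho$; they will have absolute value at most $1$. Let $\lambda_j=\int_\bT k(u)\cos ju\,du$. Then $\lambda_0=1$, and the power series of $e^{\cos u}$ gives $1\ge\lambda_j\ge1/(e\,2^jj!)$. For $\nu\in\Z^4$,
\begin{equation}\label{eq:eigen}
K_1e^{\ii\nu\cdot\theta}=\Big(\prod_{a=1}^4\lambda_{|\nu_a|}e^{-\ii\nu_a\xi^a}\Big)e^{\ii\nu\cdot\theta}.
\end{equation}
For a trigonometric polynomial $P$ on $\bT^4$, we obtain $P^\sharp$ by dividing the coefficient of each $e^{\ii\nu\cdot\theta}$ by the factors for $a=3$ and $a=4$ in \eqref{eq:eigen}. If $P$ is real, then so is $P^\sharp$. For any $F$ that depends only on the first two coordinates,
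\begin{equation}\label{eq:sharp}
K_2(FP^\sharp)(\theta)=\int_{\bT^2}P(\sigma,\alpha,\theta_1,\theta_2)F(\sigma,\alpha)\,d\sigma\,d\alpha.
\end{equation}
So storing $P^\sharp$ in a program field lets the run instruction use $P$ as an integral kernel.

Consider an exact run that begins with a seed instruction. Let $E(\tau)\in(0,1]$ be the value that $U$ would have after this instruction if it were left to decay. It is constant in $\theta$ and satisfies $E'=-E$.

\begin{lemma}\label{lem:write}
Let $P$ be a polynomial in $e^{\pm\ii\theta_a}$, $\zeta$, $\chi$ and $\rho$ of degree at most $Z$. Suppose that the real and imaginary parts of its coefficients have at most $Z$ binary digits on each side of the point. Put
\[
\eta=2^{-Z}(\lambda_1\cdots\lambda_Z)^{20Z}.
\]
In time $\poly(Z)$, we can compute a list of shears that adds $\eta EP$ to a chosen program field other than $U$. The list assumes $U=E$ and leaves all other fields unchanged, apart from their decay. It does not depend on the values of the parameters. The same holds with $P^\sharp$ in place of $P$.
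\end{lemma}
\begin{proof}
Divide all fields by $E$, which removes the decay. A shear is then exactly the assignment $V\leftarrow V\pm T_\mu V^*$, where $T_\mu V^*=K_1(\mu V^*)$. For linear operators $T$ and $T'$ and a third program field $V^\circ$, the assignments
\[
V\leftarrow V-TV^\circ,\qquad V^\circ\leftarrow V^\circ+T'V^*,\qquad V\leftarrow V+TV^\circ,\qquad V^\circ\leftarrow V^\circ-T'V^*
\]
add $TT'V^*$ to $V$ and change nothing else. Following \cite{benor}, we split a product into halves recursively. Then $O(L^2)$ shears add $T_{\mu_L}\cdots T_{\mu_1}1$ to the chosen field, where the constant function $1$ is $U/E$.

Expanding the coefficients in binary, we write $2^{-Z}P$ as a sum of $\poly(Z)$ terms. Each term is $e^{\ii\nu\cdot\theta}$ times a product of $O(Z)$ constant multipliers. For each term, we choose the sequence $\mu_1,\dots,\mu_L$ in three parts.
\begin{enumerate}
\item Apply the constant multipliers. The frequency is still zero, where $K_1$ acts as the identity.
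\item Using $e^{\pm\ii\theta_1}$, move the frequency to $(Z,0,0,0)$ and back to zero. At each frequency $(j,0,0,0)$, insert some copies of the multiplier $1$.
\item Move the frequency to $\nu$ in at most $4Z$ unit steps, keeping its coordinates in $[-Z,Z]$.
\end{enumerate}
By \eqref{eq:eigen}, the result is the desired term times a product of numbers $\lambda_j$ and phases $e^{\pm\ii\xi^a}$. Without the insertions, each $\lambda_j$ with $j\in[Z]$ occurs at most $16Z+2\le20Z-2$ times. Each insertion at $(j,0,0,0)$ adds one occurrence of $\lambda_j$. We can thus make every $\lambda_j$ occur exactly $20Z$ times. For $P^\sharp$, we omit one occurrence of $\lambda_{|\nu_a|}$ for each $a\in\{3,4\}$ with $\nu_a\ne0$. What remains is a known product of $\poly(Z)$ phases $e^{\pm\ii\xi^a}$. We correct it by further constant multipliers in the first part.
\end{proof}

\subsection{Evaluating a circuit}

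\begin{lemma}\label{lem:evaluate}
Given an integrator circuit whose value is within $1/10$ of $0$ or of $1$, the controller can decide in polynomial time which is the case.
\end{lemma}
\begin{proof}
We describe an experiment and analyse its exact run. By inserting unused gates, we may assume that $m\ge2$ is a power of two. Let $H$ be as in Lemma~\ref{lem:stability}. Put $\sigma_j=2\pi j/m$, $\zeta=e^{2\pi\ii/m}$ and
\[
D_j(\sigma)=\Big|\frac1m\sum_{l=0}^{m-1}e^{\ii l(\sigma-\sigma_j)}\Big|^{2m}\qquad\text{for }j\in[m].
\]
Leaving $\chi$ and $\rho$ unspecified for now, define for $r\in[5]$
\begin{align*}
b_0&=\cos m\theta_1-\chi,&
b_r&=\sum_{j=1}^m\rho^{j+3}D_j(\theta_1)\,w_{jr0}(\theta_2),\\
a_6&=D_m(\theta_1)\,o_m(\theta_2),&
a_r&=\sum_{1\le i<j\le m}\rho^{j-i-1}D_i(\theta_1)\,o_i(\theta_2)\,D_j(\theta_3)\,w_{jri}(\theta_4).
\end{align*}
These are polynomials as in Lemma~\ref{lem:write}, for a common $Z$ that is polynomial in the size of the circuit. They can be expanded in polynomial time, since the number of variables is fixed.

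The experiment seeds $U$ and writes $\eta Eb_r$ into each $B_r$ and $\eta Ea_r^\sharp$ into each $A_r$. It then executes one run instruction, adds $\int W_6$ to the test register and amplifies that register. Each shear at most doubles the largest norm of a program field, while a step multiplies it by $e^{-2\pi/\omega}<1/2$. So the program fields have norm at most $2$ at all times and at most $1$ during the run instruction. The work fields then have norm at most $1$, and the experiment respects the required bounds.

\paragraph{Choosing the parameters.}
Let $G$ and $G'$ be the integrals of $\eta gE$ over the run instruction and over the following add instruction. They are efficiently computable and lie in $[2^{-\poly(Z)},1]$. Crucially, they do not depend on $\chi$ and $\rho$. For a large absolute constant $C_2$, we set
\[
\delta=\frac{G}{C_2\,m^3H^{2m+1}},\qquad \chi=\cos m\delta,\qquad \rho=\frac{G\delta}\pi,\qquad \beta=\frac{\pi m^2\delta}G.
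\]

\paragraph{The equations of the run.}
Write $W_r=\eta E\tilde W_r$. Then $F=\eta E\tilde F$, where
\[
\tilde F=\ReLU\min(b_0,\ b_1+\tilde W_1,\ \dots,\ b_5+\tilde W_5).
\]
These functions depend only on $(\sigma,\alpha)=(\theta_1,\theta_2)$. We change time by $ds=\eta gE\,d\tau/G$, so that the run instruction occupies $s\in[0,1]$. By \eqref{eq:sharp},
\[
\frac{d}{ds}\tilde W_r(\sigma,\alpha)=G\int_{\bT^2}a_r(\sigma',\alpha',\sigma,\alpha)\,\tilde F(\sigma',\alpha')\,d\sigma'd\alpha'.
\]
Define $\tilde z_0\equiv1$ and, for $i\in[m]$,
\begin{equation}\label{eq:ztilde}
\tilde z_i(0)=0,\qquad \frac{d\tilde z_i}{ds}=\rho^{-i-4}\,G\int_{\bT^2}D_i(\sigma)\,o_i(\alpha)\,\tilde F(\sigma,\alpha)\,d\sigma\,d\alpha.
\end{equation}
Substituting the definitions of $a_r$ and $b_r$, we obtain the exact identities
\begin{equation}\label{eq:exact}
b_r+\tilde W_r=\sum_{j=1}^m\rho^{j+3}D_j(\sigma)L_{jr}(\alpha,\tilde z)\quad\text{for }r\in[5],
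\qquad \tilde W_6=\rho^{m+4}\tilde z_m.
\end{equation}

\paragraph{Interference between gates.}
Let \textbf{arc $j$} be the set where $|\sigma-\sigma_j|\le\delta$. It has measure $\delta/\pi=\rho/G$. Outside the arcs we have $b_0\le0$, and so $\tilde F=0$. The average in the definition of $D_i$ equals $1$ at $\sigma_i$, vanishes at every other $\sigma_j$, and is $(m/2)$-Lipschitz. Hence on arc $j$,
\begin{equation}\label{eq:isolation}
1-\beta\le1-m^2\delta\le D_j\le1,\qquad
\rho^{-m}D_i\le\rho^{-m}(m\delta)^{2m}=\beta^m\le\beta\quad\text{for }i\ne j.
\end{equation}

Consider an initial interval of times on which $|\tilde z_i|\le H^m+1$ for all $i$. There $|L_{jr}(\alpha,\tilde z)|\le\Lambda:=2H^{m+1}$. By \eqref{eq:exact} and \eqref{eq:isolation}, on arc $j$,
\[
\big|\rho^{-j-3}(b_r+\tilde W_r)-L_{jr}(\alpha,\tilde z)\big|\le m\beta\Lambda\le\Lambda.
\]
In particular, $0\le\tilde F\le2\Lambda\rho^{j+3}$ on arc $j$. Where $|\sigma-\sigma_j|\le\delta-\delta^2$, we also have
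\[
b_0\ge m\delta^2\sin(m\delta/2)\ge\delta^3\ge2\Lambda\rho^{j+3},
\]
so $b_0$ can be dropped from the minimum. Thus, on all but a fraction $\delta\le\beta$ of arc $j$, the function $\rho^{-j-3}\tilde F$ is within $m\beta\Lambda$ of $\ReLU\min_rL_{jr}(\alpha,\tilde z)$.

By \eqref{eq:ztilde}, the derivative $d\tilde z_i/ds$ is the sum over $j$ of the averages of $\rho^{-i-3}D_io_i\tilde F$ on arc $j$. By \eqref{eq:isolation}, each arc $j\ne i$ contributes at most $2\beta\Lambda$ in absolute value. Arc $i$ contributes the right-hand side of \eqref{eq:circuit} for gate $i$ at $\tilde z$, up to $O(m\beta\Lambda)$. So $\tilde z$ satisfies the equations of the circuit up to an error $O(m\beta\Lambda)$, with an absolute implied constant. Lemma~\ref{lem:stability} now gives
\[
|\tilde z_i-z_i|=O(m\beta\Lambda H^m)=O(1/C_2)\le1/10.
\]
The bound $H^m+1$ is therefore never reached, and the estimate holds on all of $[0,1]$.

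\paragraph{The outcome.}
The add instruction increases the test register by $G'\rho^{m+4}\tilde z_m(1)$. We give the register the starting value $-G'\rho^{m+4}/2$. After the addition, its sign tells which case holds, and its absolute value is at least $\frac3{10}G'\rho^{m+4}\ge2^{-\poly}$. Polynomially many amplifications complete the experiment. The list has polynomial length, and all starting values are efficiently computable, so Appendix~\ref{app:controller} applies.
\end{proof}

\subsection{Reading the input}

\begin{proof}[Proof of Lemma~\ref{lem:machine}]
The controller can compare $\varphi_i$ with a rational $q\in[-1,1]$ whenever it knows an $N$ with $|\varphi_i-q|\ge e^{-N}$. The experiment starts the test register at $-q$, adds $\varphi_i$ and amplifies $2N$ times.

First, it compares $\varphi_1=1/(n+1)$ with $1/(j+1/2)$ for $j=1,2,\dots$. Whatever $n$ is, the two numbers differ by at least $1/(2(j+1)^2)$. The first $j$ for which $\varphi_1$ is the larger one is $n+1$.

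Next, we use the identity $2\cos j=e^{\ii j}+e^{-\ii j}$. If $q\in[-1,1]$ is a multiple of $2^{-N}$, then
\[
2^{N+1}(n+1)(|\Sigma|+1)\,e^{\ii(n+1)}\,(\varphi_2(x)-q)
\]
is the value at $e^{\ii}$ of an integer polynomial of degree $2n+2$ and length $O(2^N(n+1))$. This polynomial is non-zero because $\iota$ is positive. By Proposition~\ref{prop:nw}(b), we have $|\varphi_2(x)-q|\ge2^{-\poly(n+N)}$ for a fixed polynomial. Binary search therefore finds, in time $\poly(n+N)$, a dyadic $q$ within $2^{-N}$ of $\varphi_2(x)$.

For distinct words $x,x'\in\Sigma^n$, the difference $\varphi_2(x)-\varphi_2(x')$ likewise gives a non-zero integer polynomial, now of length $O(n+1)$. By the same proposition, we can fix $N=\poly(n)$ such that every such difference exceeds $10\cdot2^{-N}$ in absolute value. The word $x$ can then be recovered from $n$ and $q$ in polynomial space, by trying all words of length $n$.

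Hence the question whether $M$ accepts $x$ in space $S$ can be decided from $(1^n,q,1^S)$ in polynomial space. For $S=1,2,\dots$, the controller reduces this question to a quantified formula and then, by Lemma~\ref{lem:qbf}, to an integrator circuit. It evaluates the circuit by Lemma~\ref{lem:evaluate} and enters its accepting state if the answer is positive.

If $M$ does not accept $x$, this never happens. If $M$ accepts $x$ in space $S$, it happens after $\poly(n+S)$ steps, each of constant duration. The bounds on $V_\acc$ follow from Appendix~\ref{app:controller}.
\end{proof}

\end{document}
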